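# The cost of unknown class probabilities in selective assembly

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A firm must deliver $q$ assemblies, each containing one part of every type, all from the same matching class. It buys parts one at a time at known prices. The parts fall into classes independently, with probabilities that the firm does not know. We determine, up to constants and for large $q$, the smallest relative cost overage it can guarantee against a firm that knows these probabilities, in the worst case over all distributions and all numbers of classes. With two part types, the overage is of order $q^{-1/2}$. An explicit index policy attains this rate, even against a buyer who foresees the class of every part. With any fixed number of three or more types, the overage is of order $\log\log q/\log q$. All constants depend only on the number of types.

**KEYWORDS**
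Cost minimization; minimax regret; selective assembly; sequential ordering

## 1. Introduction

In selective assembly, imprecise parts are sorted into classes and joined only within a class. How many parts of each type to buy depends on how each type is distributed over the classes. Weber (2025) minimizes input cost for given distributions and suggests estimating them from past batches. A new product or supplier has no past batches, and every observation is a part that must be paid for. We therefore ask: *how much more does an order cost when the class probabilities are unknown?*

The difficulty lies in the number of classes. In Weber's watchmaking application, chronometer precision requires 346 classes, for orders of 500 to 2000 oscillators. The order may then be complete before the probabilities are known accurately. This calls for guarantees that do not depend on the number of classes.

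For two part types, we give a policy whose expected cost for $q$ assemblies is within a factor $1+O(q^{-1/2})$ of the expected cost under perfect foresight. This rate cannot be improved. For three or more types, the best possible overage is of order $\log\log q/\log q$. A third type allows two distant input portfolios to compete, and money spent on testing one is largely lost if the other proves better. This effect is invisible in the envelope approximation of Weber (2025), which is concave for any number of types.

### 1.1. Literature

Weber (2022, 2025) studies a single batch with known probabilities and an expected-output target. For two types, Lemma 6 of the later paper bounds the relative overage of its approximate solution by $2\sqrt{(1-p_{\min})/(\pi p_{\min}q)}$, where $p_{\min}$ is the smallest class probability. By ordering sequentially, we obtain the same rate in $q$ with no dependence on $p_{\min}$, no knowledge of the probabilities, and certain delivery. Among sequential models with given distributions, So and Scott (1994) prove a greedy production rule optimal for two matching components, and Duenyas *et al.* (1997) study when to mate parts. Russo and Shyamalkumar (2007) prove greedy sampling optimal when an item may belong to many pairs.

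Our index borrows the idea of minimizing optimistic estimates over time windows from the rotting-bandit algorithm of Seznec *et al.* (2020). In their model, pulling one arm does not change the other arms' rewards, and the regret bound carries a logarithmic factor. Here each purchase makes the other type more useful, and no logarithm is lost.

The multi-type analysis builds on the prediction of unseen species (Good and Toulmin, 1956). A sample can be extrapolated by a logarithmic factor (Orlitsky *et al.*, 2016; Valiant and Valiant, 2016), also across several populations (Raghunathan *et al.*, 2017). Those results measure error relative to sample size. We need it relative to the number of assemblies, which can be arbitrarily smaller. Our use of analytic continuation and of nearly indistinguishable mixtures follows ideas of Moitra and Saks (2013) and Polyanskiy and Wu (2019). The two-type lower bound adapts a standard bandit argument (Auer *et al.*, 2002).

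## 2. Model

### 2.1. Matching classes and output

There are $I\ge2$ part types and $M\ge2$ matching classes. A type-$i$ part costs $c_i>0$ and falls into class $m$ with probability $p_{i,m}>0$, independently of all other parts, where $\sum_m p_{i,m}=1$. Let $X_{i,m}(n)$ count the class-$m$ parts among the first $n$ of type $i$. An input $x\in\mathbb N^I$ has output and expected output

$$Q(x)=\sum_{m=1}^M\min_i X_{i,m}(x_i),\qquad F(x)=\mathbb E\,Q(x).$$

All assemblies count equally, and we use the exact multinomial distribution.

Throughout, $K$ and $\kappa$ denote positive constants that depend only on $I$ and may change from line to line. The integer target $q$ is assumed to exceed a threshold that depends only on $I$.

### 2.2. Ordering policies

A *policy* buys one part at a time, observes its class, and stops once the output reaches $q$. It may randomize and may depend on $c$, $q$, and $M$. Its total cost is denoted by $T$. We use three benchmarks:

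$$C=\min\{c\cdot x:F(x)\ge q\},\qquad V=\inf_{\text{policies}}\mathbb E_p T,\qquad H=\min\{c\cdot x:Q(x)\ge q\}.$$

The *batch cost* $C$ is the integer version of the objective in Weber (2025); let $x^*$ attain it. The *informed cost* $V$ is that of the best policy tailored to $p$. The *hindsight cost* $H$ is random, and every policy has $T\ge H$. Since $x_i^*\ge q$, we have $\sum_i c_i\le C/q$.

### 2.3. Expected output

The following properties hold uniformly in the number of classes.

**Lemma 1 (Variance and scale).**

1. *For every input $z$, $\operatorname{var}Q(z)\le I\,F(z)$.*
2. *If $x\le z$ and all $z_i>0$, then $F(z)\prod_i(x_i/z_i)\le F(x)\le F(z)\max_i(x_i/z_i)$.*
3. *If $c\cdot x\le\theta C$ with $0<\theta<1$, then $F(x)\le\theta q+1$. If $\max_i c_iz_i\le6C$, then $F(z)\le Kq$.*

In particular, for $\delta\ge0$ the batch $\lceil(1+\delta)x^*\rceil$ has expected output at least $(1+\delta)q$ and costs at most $(1+\delta+1/q)C$. By Chebyshev's inequality, for $0<\delta\le1$,

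$$F(z)\ge(1+\delta)q\quad\Rightarrow\quad \mathbb P(Q(z)<q)\le\frac{2I}{\delta^2q}.\tag{1}$$

**Lemma 2 (Benchmarks).** *With $\gamma=Kq^{-1/(I+3)}$,*

$$\mathbb P\big(H<(1-\gamma)C\big)\le\gamma\qquad\text{and}\qquad V\le(1+\gamma)C.$$

*If $I=2$, then also $\mathbb EH\ge(1-K/\sqrt q)\,C$.*

Thus, a firm that knows $p$ saves little by ordering sequentially, or even by foreseeing every part.

## 3. Selective matching with unknown probabilities

### 3.1. Problem statement

For given prices, the *minimax cost overage* is

$$\mathcal R_I(q)=\inf_{\text{policies}}\ \sup_{M,\,p}\ \frac{\mathbb E_pT-V}{V}.\tag{$*$}$$

The policy is chosen before $p$, whereas $V$ depends on $p$.

### 3.2. Two-type matching

Let $I=2$. Define the type-1 index

$$u_1(x)=\min_{0\le r<s\le x_1}\frac{Q(s,x_2)-Q(r,x_2)+\sqrt q}{s-r},\tag{2}$$

with $u_1(x)=\infty$ if $x_1=0$, and define $u_2$ symmetrically. The *index policy* buys type 1 if $u_1(x)/c_1\ge u_2(x)/c_2$, and type 2 otherwise.

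Each type is thus rated by its least productive run of consecutive parts, after a credit of $\sqrt q$ assemblies. Runs are evaluated against all parts of the other type bought so far. The policy keeps pace with any fixed batch of the relevant size.

**Lemma 3 (Tracking).** *Let $I=2$, $v>0$, and $\max_i c_iz_i\le3C$. With probability at least $1-Kq/v^2$, every input $x$ reached by the index policy with $c\cdot x>c\cdot z+\max_i c_i$ satisfies $Q(x)\ge F(z)-v$.*

Applying this to multiples of the unknown batch $x^*$ gives the first main result.

**Theorem 1.** *Let $I=2$. There are absolute constants $K$ and $q_0$ such that, for $q\ge q_0$ and all $M$, $p$, and $c$, the cost $T$ of the index policy satisfies*

$$\Big(1-\frac K{\sqrt q}\Big)C\le\mathbb EH\le V\le\mathbb ET\le\Big(1+\frac K{\sqrt q}\Big)C.\tag{3}$$

*Moreover, for all prices,*

$$\frac1{25\sqrt q}\le\mathcal R_2(q)\le\frac K{\sqrt q}.$$

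The lower bound uses only two classes. Up to a constant, arbitrarily many classes are therefore no harder than two.

**Remark 1 (Direct selective assembly).** Suppose that parts of each type have i.i.d. characteristics, subject to any measurable compatibility relation under which a random pair fits with positive probability. Let $Q$ be the size of a maximum matching, as in Coullard *et al.* (1998). Then (3) still holds. Apart from Lemma 1, its proof uses only that an added part raises $Q$ by zero or one, and that this gain weakly falls with further parts of the same type and weakly rises with parts of the other type (Shapley, 1962). In the proof of Lemma 1, the designated parts become a minimum vertex cover, which has size $Q(z)$ by König's theorem.

### 3.3. Multi-type matching

With three types, expected output can be nearly proportional to $s_3+4s_1s_2$, where $s_i$ is normalized spending on type $i$. The first term comes from a class in which only type 3 is scarce. The second comes from many classes in which types 1 and 2 are both rare. The portfolios $(0,0,1)$ and $(\frac12,\frac12,0)$ are then equally good, but their average yields 25% less. The firm has to choose early, which requires forecasting a large order from a small one.

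**Lemma 4 (Forecast).** *Let $t\ge K$ be an integer. Consider a pilot lot with independent Poisson numbers of parts, of integer means $n_i\ge1$. For every $x$ with $x_i=k_in_i$ and $k_i\in\{1,\dots,t\}$, there is a statistic $\hat F(x)$ of the pilot, not depending on $p$, such that*

$$|\mathbb E\hat F(x)-F(x)|\le K\Big(t^{-2}+\max_i n_i^{-1/2}\Big)F(x),\qquad\operatorname{var}\hat F(x)\le t^{Kt}F(x).$$

Set $t=\lfloor\kappa\log q/\log\log q\rfloor$, with $\kappa$ so small that the variance factor $t^{Kt}$ is at most $q^{1/4}$. The *pilot policy* proceeds in rounds $r=0,1,\dots$, with $s_r=2^rq\max_i c_i/t$:

1. Buy a fresh pilot lot with means $n_{r,i}=\lceil s_r/c_i\rceil$.
2. Call $x$ a *candidate* if each $x_i$ is a positive multiple of $n_{r,i}$ and $c\cdot x\le ts_r$.
3. In the first round in which some candidate has $\hat F(x)\ge(1+2/t)q$, buy the cheapest such candidate as the *main order*. Any later rounds consist of pilots only.

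The policy stops as soon as $q$ assemblies are available.

**Theorem 2.** *Let $I\ge3$. There are positive constants $\kappa$, $K$, and $q_0$, depending only on $I$, such that for $q\ge q_0$ and all prices,*

$$\kappa\,\frac{\log\log q}{\log q}\le\mathcal R_I(q)\le K\,\frac{\log\log q}{\log q}.$$

*The pilot policy attains the upper bound, even with $\mathbb EH$ in place of $V$. The lower bound uses $M=O(q\log^6q)$ classes.*

## 4. Application

Consider the hairsprings (type 1) and balance wheels (type 2) of Weber (2025), with $c=(1,10)$. To evaluate (2), mark the $j$th hairspring of a class if that class has received at least $j$ balance wheels, and vice versa. The numerator in (2) is then the number of marks in a run, plus $\sqrt q$.

For example, let $q=4$, with hairsprings in classes $(1,2,1,3)$ and balance wheels in classes $(1,3,3)$. The marks are $(1,0,0,1)$ and $(1,1,0)$, so $u_1=1$ and $u_2=4/3$. Since $1>2/15$, the next purchase is a hairspring.

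Because $p_{\min}\le1/M$, the a priori bound quoted in Section 1.1 is at least 66% for $M=346$ and $q=1000$, and it diverges as tolerances tighten. Theorem 1 shows that the order size needed for a given relative overage stays bounded however fine the classes become. This comparison concerns scaling: our constants are not optimized, and we claim no numerical improvement at $q=1000$.

For a three-component product, such as a bearing with two rings and a set of balls, the conclusion changes. Guaranteeing an overage of at most $\varepsilon$ for all sorting systems takes $\log q$ of order $\varepsilon^{-1}\log(1/\varepsilon)$, compared with $q$ of order $\varepsilon^{-2}$ for the oscillator.

## 5. Conclusion

The worst-case cost of unknown class probabilities is of relative order $q^{-1/2}$ for two part types and $\log\log q/\log q$ for any larger fixed number. The second rate is asymptotic, and the instances that force it have highly unbalanced distributions and more classes than assemblies. It remains open how the multi-type rate depends on $M$ when $M$ is below $q$. Class-dependent output values, fixed ordering costs, and lead times also lie outside the present model.

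## Appendix: Proofs

**Proof of Lemma 1.** (1) Let $Q^{-j}$ be the output without part $j$. The Efron–Stein inequality (Boucheron *et al.*, 2013, Theorem 3.1) gives $\operatorname{var}Q\le\sum_j\mathbb E(Q-Q^{-j})^2$. Each difference is zero or one, and it vanishes outside the $IQ$ parts used in any one maximum set of assemblies.

(2) From the input $z$, keep a uniformly random subset of $x_i$ parts of each type. The expected output is $F(x)$. Each of the $Q(z)$ assemblies survives with probability $\prod_i x_i/z_i$, which gives the lower bound. For the upper bound, designate in each class all parts of one scarcest type at $z$. There are $Q(z)$ designated parts, every assembly needs one, and each survives with probability at most $\max_i x_i/z_i$.

(3) If $\theta>1-1/q$, then $F(x)<q\le\theta q+1$. Otherwise, let $\lambda=(1-1/q)/\theta\ge1$. The input $\lceil\lambda x\rceil$ costs less than $C$, so part (2) gives $F(x)\le q/\lambda\le\theta q+1$. For the last claim, let $x_i=\lfloor C/(2Ic_i)\rfloor$. Then $F(x)<q$ and $z\le24Ix$, so $F(z)\le(24I)^Iq$. □

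**Proof of Lemma 2.** Let $\varepsilon=q^{-1/(I+3)}$. Round each input of cost at most $(1-(I+2)\varepsilon)C$ up to multiples of $\lceil\varepsilon C/c_i\rceil$. This gives at most $(1+1/\varepsilon)^I$ inputs. Each costs at most $(1-2\varepsilon)C$ and so has $F\le(1-\varepsilon)q$. By Chebyshev's inequality, the probability that one of them has $Q\ge q$ is at most $K\varepsilon^{-I-2}/q=K\varepsilon$. This is the first claim. For the second, buy copies of $\lceil(1+\varepsilon)x^*\rceil$ until one yields $q$ assemblies, and apply (1).

Now let $I=2$. The next type-1 part raises the output exactly when it falls into a class with $X_{1,m}(x_1)<X_{2,m}(x_2)$. This set of classes shrinks with $x_1$ and grows with $x_2$. Hence, $Q$ is supermodular. Let $a_1(x)$ be the type-1 probability of this set, and define $a_2(x)$ symmetrically.

Fix $z$ in the box $\{\max_i c_iz_i\le3C\}$, and write

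$$Q(z_1,n)=A(n)+W(n),\qquad A(n)=\sum_{r<n}a_2(z_1,r).\tag{4}$$

Then $A$ is nondecreasing and concave. The process $W$ is a martingale with increments in $[-1,1]$ and $\mathbb EW(n)^2\le F(z_1,n)$. Decompose $Q(n,z_2)$ likewise, and let $W^*(z)$ be the largest absolute value of the two martingales within the box. Doob's inequality and Lemma 1 give

$$\mathbb EW^*(z)^2\le Kq.\tag{5}$$

Let $10/q\le\delta<1$, $B=(1-\delta)C$, and $v=\delta q/10$. For $s\in[0,B]$, put

$$x(s)=\big(\lfloor s/c_1\rfloor,\lfloor(B-s)/c_2\rfloor\big),\qquad Z(s)=Q(x(s)),\qquad g(s)=\mathbb EZ(s).$$

Every input of cost at most $B$ lies below some $x(s)$. For $x=x(s)$ and $z=x(t)$, the two coordinates move in opposite directions, so supermodularity gives $Q(x)+Q(z)\le Q(x_1,z_2)+Q(z_1,x_2)$. By the concavity in (4),

$$Z(s)\le Z(t)+h(t)(s-t)+D(t),\tag{6}$$

where $h(t)=a_1(z)/c_1-a_2(z)/c_2$ and $D(t)=4W^*(z)+2$.

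Let $t^*$ attain $g^*=\max g\le q-10v+1$. The step function $g$ has jumps of size at most $1\le v$. Hence, there is an interval $[t_-,t_+]\ni t^*$ on which $g\ge g^*-4v$, such that $g(t_-)\le g^*-3v$ unless $t_-=0$, and $g(t_+)\le g^*-3v$ unless $t_+=B$. Let $t_0$ be its midpoint. With probability at least $1-Kq/v^2$, both $|Z-g|<v$ and $D<v$ hold at the four points $t^*,t_-,t_0,t_+$. Assume this event.

If $t_+<B$, then $Z(t_+)+D(t_+)<g^*-v<Z(t^*)$. By (6), $h(t_+)<0$, and so $Z<g^*$ to the right of $t_+$. The left side is symmetric. Applying (6) at $t_0$ with $s=t_\pm$ gives $|h(t_0)|(t_+-t_-)/2<7v$. Hence, $Z<g^*+9v\le q$ everywhere.

We have shown that $\mathbb P(H\le(1-\delta)C)\le K/(\delta^2q)$. Integrating over $\delta\in[q^{-1/2},1]$ proves the last claim. □

**Proof of Lemma 3.** Write $b=\sqrt q$ and $y(n)=Q(z_1,n)$, with $A$ and $W$ as in (4). Let $\xi\in[0,1]$ be the smallest number such that

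$$y(s)-y(r)+b\ge(1-\xi)\big(A(s)-A(r)\big),\qquad0\le r<s\le z_2,\tag{7}$$

and such that the same holds with the types interchanged.

*Step 1: A pathwise bound.* We show that every $x$ as in the lemma satisfies

$$Q(x)\ge(1-\xi)Q(z)-b-2W^*(z).\tag{8}$$

This is clear if $x\ge z$. Otherwise, say $x_2<z_2$. Then $c_1(x_1-1-z_1)>c_2(z_2-x_2)>0$. The latest type-1 purchase was made at some $(x_1-1,x_2')$ with $x_2'\le x_2$. Each index is nonincreasing in its own coordinate and, by supermodularity, nondecreasing in the other. Therefore,

$$\frac{u_1(x_1-1,x_2)}{c_1}\ge\frac{u_1(x_1-1,x_2')}{c_1}\ge\frac{u_2(x_1-1,x_2')}{c_2}\ge\frac{u_2(z_1,x_2)}{c_2}.$$

By (7) and the concavity of $A$, $u_2(z_1,x_2)\ge(1-\xi)a_2(z_1,x_2)$. Taking $(r,s)=(z_1,x_1-1)$ in (2), we obtain

$$\begin{aligned}Q(x)-y(x_2)+b&\ge(x_1-1-z_1)\,u_1(x_1-1,x_2)\ge(z_2-x_2)\,u_2(z_1,x_2)\\&\ge(1-\xi)\big(A(z_2)-A(x_2)\big)\ge(1-\xi)\big(Q(z)-y(x_2)-2W^*(z)\big).\end{aligned}$$

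This implies (8).

*Step 2: The tail of $\xi$.* Let $\tau_0=0$, and let $\tau_j$ be the first time after $\tau_{j-1}$ at which $|W-W(\tau_{j-1})|\ge b/4$. By orthogonality of martingale increments, the expected number of $j\ge1$ with $\tau_j\le z_2$ is at most $16F(z)/b^2\le K$.

Suppose that (7) fails for some $r<s$ when $\xi$ is replaced by $\varepsilon\in(0,1)$. Then $W(r)-W(s)>b+\varepsilon(A(s)-A(r))$. The first $\tau_j>r$ satisfies $\tau_j\le s$ and $|W(\tau_j)-W(r)|\le b/2+1$. Hence, $S=(1-\varepsilon)A-y$ rises by more than $b/2-1$ after $\tau_j$.

The increments of $y$ are conditionally Bernoulli, and $1-e^{-2\varepsilon}\ge2\varepsilon(1-\varepsilon)$. Thus, $e^{2\varepsilon S}$ is a supermartingale. By its maximal inequality, such a rise after a given $\tau_j$ has conditional probability at most $e^{-\varepsilon(b-2)}$. Summing over $j$ and both types gives $\mathbb P(\xi>\varepsilon)\le Ke^{-\varepsilon b}$.

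*Step 3: Conclusion.* We may assume $v\ge4b$, since otherwise the claim is trivial for $K\ge16$. By Lemma 1, (5), and Step 2, each of the events

$$Q(z)<F(z)-v/4,\qquad2W^*(z)>v/4,\qquad\xi F(z)>v/4$$

has probability at most $Kq/v^2$. Outside them, (8) gives $Q(x)\ge F(z)-v$. □

**Proof of Theorem 1.** *Upper bound.* For $0<\delta\le1$, apply Lemma 3 with $z=\lceil(1+\delta)x^*\rceil$ and $v=\delta q$ to the input just before the last purchase. This gives

$$\mathbb P\big(T>(1+\delta+3/q)C\big)\le K/(\delta^2q).$$

Consequently, $\mathbb E\min\{T,3C\}\le(1+K/\sqrt q)C$ and $\mathbb P(T>3C)\le K/q$.

To control the remaining tail, let $x$ be the input before the last purchase, and let $z$ attain $H$. Since $Q(x)<q$, we may assume $x_2<z_2$. Before completion, $b/x_i\le u_i\le(q+b)/x_i$ at every input, where $b=\sqrt q$. At the latest type-1 purchase, this yields $c_1(x_1-1)\le(b+1)c_2x_2$. Hence, $T\le(b+4)H$.

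By (1), each of a sequence of independent batches $2x^*$ falls short with probability at most $4/q$. So $\mathbb E(H-2C)^+\le KC/q$, and

$$\mathbb E(T-3C)^+\le(b+4)\big(2C\,\mathbb P(T>3C)+\mathbb E(H-2C)^+\big)\le KC/\sqrt q.$$

Together with Lemma 2, this proves (3) and the upper bound on $\mathcal R_2$.

*Lower bound.* Let $M=2$, $\delta=1/(10\sqrt q)$, and let $\eta>0$ be small. Define systems $+$ and $-$ by

$$p_{1,1}=\eta c_1(1\pm\delta),\qquad p_{2,2}=\eta c_2(1\mp\delta).$$

Call a type-$i$ part *rare* if it lies in class $i$. Every assembly contains one rare part. An informed firm can collect $q$ rare parts of the favorable type and $q$ common parts of the other, so $V\le q/(\eta(1+\delta))+2q\max_i c_i$.

Take a policy with finite expected cost in both systems, and let $N_i$ count its rare type-$i$ parts. Wald's identity and $N_1+N_2\ge q$ give

$$\eta(1+\delta)\mathbb E_+T\ge q+2\delta\,\mathbb E_+N_2,\qquad\eta(1+\delta)\mathbb E_-T\ge q+2\delta\,\mathbb E_-N_1.$$

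For small $\eta$, the Kullback–Leibler divergence from $+$ to $-$ of one observation is at most $5\delta^2$ times its probability of being rare under $+$. By the chain rule, the histories up to the $q$th rare part have divergence at most $5\delta^2q=1/20$. By Pinsker's inequality, their total variation distance is below $1/5$.

Let $E$ be the event that at least half of the first $q$ rare parts have type 2. Then $\max\{\mathbb P_+(E),\mathbb P_-(E^c)\}\ge2/5$, so $\max\{\mathbb E_+N_2,\mathbb E_-N_1\}\ge q/5$. Letting $\eta\to0$ gives $\mathcal R_2(q)\ge2\delta/5$. □

**Proof of Lemma 4.** Let $L=t^5$.

*Step 1: One Poisson count.* For $1\le j\le L$ and $1\le k\le t$, we construct $\phi_{j,k}$ with $\phi_{j,k}(0)=0$ and $|\phi_{j,k}|\le t^{Kt}$ such that, for every $\lambda\ge0$ and $N\sim\mathrm{Poi}(\lambda)$,

$$\big|\mathbb E\phi_{j,k}(N)-\mathbb P(\mathrm{Poi}(k\lambda)\ge j)\big|\le t^{-7}\min\{1,\lambda\}.\tag{9}$$

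Define

$$G(w)=\frac{1-e^{-\lambda w}}{1+w},\qquad\hat G(w)=\frac{1-(1-w)^N}{1+w}.$$

For $\operatorname{Re}w\ge0$, we have $|G|\le2\min\{1,\lambda\}$. For $|1-w|\le1$, we have $|\hat G|\le2$ and $\mathbb E\hat G=G$. With $w_\theta=k(1-e^{\mathrm i\theta})$, Fourier inversion gives

$$\mathbb P(\mathrm{Poi}(k\lambda)\ge j)=\frac1{2\pi}\int_0^{2\pi}G(w_\theta)(1+w_\theta)\sum_{l=0}^{j-1}e^{-\mathrm il\theta}\,d\theta.\tag{10}$$

For $0<\theta<2\pi$, note that $\operatorname{Re}(1/w_\theta)=1/(2k)$. The map

$$\omega_\theta(\zeta)=\Big(\mathrm i\operatorname{Im}\frac1{w_\theta}+\frac{1-\zeta}{1+\zeta}\Big)^{-1}$$

sends the open unit disc into $\{\operatorname{Re}w>0\}$, the disc $|\zeta|\le1/3$ into $\{|1-w|\le1\}$, and the point $\zeta_k=(2k-1)/(2k+1)$ to $w_\theta$.

Let $J=\lceil15t\log t\rceil$. In (10), replace $G(w_\theta)$ by the Taylor polynomial of degree $J-1$ of $\hat G\circ\omega_\theta$ about zero, evaluated at $\zeta_k$. Let $\phi_{j,k}(N)$ be the real part of the result. It vanishes for $N=0$.

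By Cauchy's formula on $|\zeta|=1/3$, the $l$th Taylor coefficient is at most $2\cdot3^l$ in modulus and is unbiased for that of $G\circ\omega_\theta$. The latter is at most $2\min\{1,\lambda\}$ in modulus. Since $\zeta_k\le e^{-1/t}$, the truncation error is at most $4te^{-J/t}\min\{1,\lambda\}$. The other factors in the integrand have modulus at most $3t^6$. This proves (9) for $t\ge12$, and $|\phi_{j,k}|\le3t^6\,3^J\le t^{Kt}$.

*Step 2: One class.* The pilot counts $N_i$ in class $m$ are independent Poisson variables with means $n_ip_{i,m}$. Let $P_i$ be independent Poisson variables with means $\mu_i=x_ip_{i,m}$. We estimate

$$f=\mathbb E\min_iP_i=\sum_{j=1}^L\prod_i\mathbb P(P_i\ge j)+\mathbb E\big(\min_iP_i-L\big)^+$$

by

$$\hat f=\sum_{j=1}^L\prod_i\phi_{j,k_i}(N_i)+\big(\min_ik_iN_i-L\big)^+.$$

For the analysis, let $\mu_1$ be the smallest mean, and put $g=\mu_1\prod_{i\ge2}\min\{1,\mu_i\}$. Then $f\ge2^{-I-1}g$. For $\mu_1\le1$, this follows from the term $j=1$. For $\mu_1>1$, split off $\lfloor\mu_1\rfloor$ independent unit-mean summands from each $P_i$.

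By (9), the first term of $\hat f$ has bias at most $KLt^{-7}g=Kt^{-2}g$. It vanishes unless all $N_i>0$, so its second moment is at most $t^{Kt}g$.

For the second term, let $(U_i)$ stand for either $(P_i)$ or $(k_iN_i)$. In both cases, $\mathbb EU_i=\mu_i$, $\operatorname{var}U_i\le t\mu_i$, and $\mathbb P(U_i>0)\le\min\{1,\mu_i\}$. Write $Y=(\min_iU_i-L)^+$.

- If $\mu_1\ge L/2$, then $g=\mu_1$. The bound $|\min_iU_i-\mu_1|\le\max_i(\mu_1/\mu_i)|U_i-\mu_i|$ gives $\mathbb E(\min_iU_i-\mu_1)^2\le Itg$. So $\operatorname{var}Y\le Itg$, and $\mathbb EY$ is within $\sqrt{Itg}\le Kt^{-2}g$ of $(\mu_1-L)^+$.
- If $\mu_1<L/2$, then $Y\le\min\{|U_1-\mu_1|,(U_1-\mu_1)^2/L\}\prod_{i\ge2}\mathbf 1_{\{U_i>0\}}$. So $\mathbb EY\le t^{-4}g$ and $\mathbb EY^2\le tg$.

Hence, $|\mathbb E\hat f-f|\le Kt^{-2}f$ and $\operatorname{var}\hat f\le t^{Kt}f$.

*Step 3: Summation.* Let $\hat F(x)$ be the sum of the independent class estimates. The values $f$ sum to $\mathbb EF(\tilde x)$, where the $\tilde x_i\sim\mathrm{Poi}(x_i)$ are independent. Monotonicity and Lemma 1(2) give

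$$\Big|\frac{F(\tilde x)}{F(x)}-1\Big|\le\prod_i\Big(1+\frac{|\tilde x_i-x_i|}{x_i}\Big)-1.$$

The right-hand side has expectation at most $2^I\max_in_i^{-1/2}$, which completes the proof. □

**Proof of Theorem 2.** *Upper bound.* Regard all pilots as drawn in advance. Let $r^*$ be the first round with $ts_r\ge3C$. Since $ts_0\le C$, we have $ts_{r^*}<6C$. Also, $n_{r,i}\ge q/t$ and $c_in_{r,i}\le2s_r$.

A round $r\le r^*$ has at most $t^I$ candidates. Each satisfies $F(x)\le K2^{r-r^*}q$, by Lemma 1 applied to $2^{r^*-r}x$. By Lemma 4, each forecast has bias at most $q/(2t)$. Chebyshev's inequality and a union bound show that all forecasts up to round $r^*$ are accurate to within $q/t$, except with probability at most $Kt^{I+2}q^{-3/4}$. Assume that they are.

Let $z_r$ be $(1+3/t)x^*$ rounded up to multiples of $n_{r,i}$. For $r\le r^*$,

$$F(z_r)\ge(1+3/t)q,\qquad c\cdot z_r\le(1+3/t)C+2Is_r\le(1+K/t)C.$$

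Thus, $z_{r^*}$ is a candidate that passes the test, and the main order is placed in some round $r\le r^*$, unless the policy has already finished. It costs at most $c\cdot z_r$, because $z_r$ either passes the test or costs more than every candidate. Its expected output is at least $(1+1/t)q$, so by (1) it falls short with probability at most $2It^2/q$.

Outside an event of probability $q^{-1/2}$, the policy therefore pays at most $(1+K/t)C$ plus the cost of the pilots up to $r^*$. These pilots have expected cost at most $4Is_{r^*}\le KC/t$.

For the exceptional event, let $\rho$ be the first round with $s_r\ge4C$ whose pilot alone yields $q$ assemblies. Such a pilot has means at least $4x^*$, so by Chebyshev's inequality and (1) it succeeds with probability at least $15/16$. Round $r$, including a possible main order, costs at most $Kts_r$ in $L^2$, given that it is reached. Minkowski's inequality gives

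$$\|T\|_2\le\sum_rKts_r\,\mathbb P(\rho\ge r)^{1/2}\le KtC.$$

By the Cauchy–Schwarz inequality, the exceptional event contributes at most $KtCq^{-1/4}\le C/t$. Hence, $\mathbb ET\le(1+K/t)C$. Lemma 2 gives $V\ge\mathbb EH\ge(1-\gamma)^2C$, and the upper bound follows.

*Lower bound.* Put $\alpha=\frac1{16}\log\log q$ and $\varepsilon=\alpha/(12\log q)$.

*Step 1: Two distributions of rates.* Let $J_1$ be the Bessel function of order one, which satisfies $|J_1|\le1$ on the real line. Define a signed measure on $[0,\infty)$ by

$$\sigma(dr)=(1-e^{-\alpha/\varepsilon})\,\delta_0(dr)-e^{-\varepsilon r}\sqrt{\alpha/r}\,J_1(2\sqrt{\alpha r})\,dr.$$

Termwise integration of the series for $J_1$ gives

$$\hat\sigma(w)=\int e^{-wr}\sigma(dr)=e^{-\alpha/(w+\varepsilon)}-e^{-\alpha/\varepsilon},\qquad\operatorname{Re}w>-\varepsilon.$$

Since $\hat\sigma(0)=0$, the Jordan decomposition has the form $\sigma=Z(\nu_--\nu_+)$ with probability measures $\nu_\pm$. Here $1/2\le Z\le\sqrt{\pi\alpha/\varepsilon}=\sqrt{12\pi\log q}$.

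Let $g_\pm(s)=\int(1-e^{-rs})\nu_\pm(dr)$. For $s\ge1/4$ and large $q$,

$$g_+(s)-g_-(s)=\frac{\hat\sigma(s)}Z\ge\frac{(\log q)^{-1/4}-q^{-12}}{\sqrt{12\pi\log q}}\ge32\varepsilon.\tag{11}$$

In contrast, consider the two laws of $\mathrm{Poi}(\varepsilon R)$ with $R\sim\nu_\pm$. Their generating functions differ by $\hat\sigma(\varepsilon(1-\zeta))/Z$. This function is analytic for $|\zeta|<2$. On $|\zeta|=3/2$, its modulus is at most $4q^{-3}$, because $\operatorname{Re}\frac1{2-\zeta}\ge\frac14$. By Cauchy's estimates, the two laws have total variation distance at most $6q^{-3}$.

*Step 2: Two production functions.* Define

$$\psi_\pm(s_1,s_2)=4s_1s_2+\tfrac14s_1g_\pm(s_2),\qquad m_\pm=\max_{0\le s\le1}\psi_\pm(1-s,s)\in[1,5/4].$$

The maximizers lie in $[1/4,3/4]$, so (11) gives $m_+\ge m_-+2\varepsilon$. Set $\beta=m_-+\varepsilon\in[1,5/4]$. For $s\in\mathbb R_+^I$, let

$$\Psi_\pm(s)=s_3+\psi_\pm(s_1,s_2)/\beta,\qquad|s|=\textstyle\sum_is_i.$$

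The functions $g_\pm$ are concave and nondecreasing, with $g_\pm(0)=0$. Hence, $u^2\Psi_\pm(s)\le\Psi_\pm(us)\le u\Psi_\pm(s)$ for $u\in[0,1]$. We need three facts.

(a) If $s_2\le1/8$, then $\Psi_+(s)\le|s|$. This follows from $g_+\le1$.

(b) Some $s$ with $|s|=1-\varepsilon/3$ has $\Psi_+(s)\ge1+\varepsilon^2$. Indeed, scaling the maximizer for $m_+$ gives at least $(1-\varepsilon/3)^2(1+4\varepsilon/5)$.

(c) If $s_2\ge\varepsilon$ and $|s|\le1+\varepsilon/50$, then $\Psi_-(s)\le1-\varepsilon/20$. To see this, let $s'=s/(1+\varepsilon/50)$ and $u=s_1'+s_2'\in[\varepsilon/2,1]$. Considering $u\le1/2$ and $u\ge1/2$ separately,

$$\psi_-(s_1',s_2')\le\min\{u^2+u/4,\ u(\beta-\varepsilon)\}\le\beta u-\varepsilon/8.$$

So $\Psi_-(s)\le(1+\varepsilon/50)^2(1-\varepsilon/10)\le1-\varepsilon/20$.

*Step 3: Two random assembly systems.* Let $B$ be large, and say that type $i$ has *rate* $r$ in class $m$ if $p_{i,m}=rc_i/B$. With $n=\lceil q\varepsilon^{-6}\rceil$, use $M=2n+1$ classes:

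- In one special class, type 3 has rate $q$.
- In $n$ classes, types 1 and 2 both have rate $2\sqrt{q/(\beta n)}$.
- In the other $n$ classes, type 1 has rate $q/(4\beta n)$. The type-2 rates are drawn independently from $\nu_\pm$ and clipped to $[1/B,\sqrt B]$.

Types 1 and 2 place their remaining probability in the special class. Type 3 spreads its remainder evenly over the other classes, and any further types are uniform. Let $\mathbb P_\pm$ govern both rates and parts.

For $s\in(0,2]^I$, let $x_i(s)=\lfloor Bs_i/c_i\rfloor$. As $B\to\infty$ with $q$ fixed, the counts specified by rates converge jointly in law to independent Poisson or mixed Poisson variables. All other counts tend to infinity. Hence, $Q(x(s))$ converges in law to a sum of independent class outputs.

For independent Poisson variables with means $\mu_1\le1$ and $\mu_2$, the first two moments of their minimum both equal $\mu_1(1-e^{-\mu_2})(1+O(\mu_1))$. Indeed, the minimum and its square lie between $\mathbf 1_{\{P_1,P_2\ge1\}}$ and $P_1^2\mathbf 1_{\{P_2\ge1\}}$. The limit of $Q(x(s))$ therefore has mean $q\Psi_\pm(s)+O(\varepsilon^3q)$ and variance $O(q)$.

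Let $\mathcal G_\pm$ be the event that

$$|Q(x(s))-q\Psi_\pm(s)|<\varepsilon^2q\qquad\text{for all }s\in(\varepsilon^2\mathbb Z)^I\cap(0,2]^I.$$

Chebyshev's inequality and a union bound give $\limsup_{B\to\infty}\mathbb P_\pm(\mathcal G_\pm^c)\le K\varepsilon^{-2I-4}/q$. Thus, $\mathbb P_\pm(\mathcal G_\pm)\ge9/10$ for large $q$ and then large $B$.

*Step 4: Every policy errs.* Fix a policy, and let $E$ be the event that it spends more than $\varepsilon B$ on type 2. This event is determined by the first $\lfloor\varepsilon B/c_2\rfloor$ type-2 parts, the sequences of the other types, and the policy's randomization. The last two are independent of the first and have the same law under both signs. Given their class counts, the type-2 parts are in uniformly random order under both signs.

Convergence in law on a countable set implies convergence in total variation. Applied to the counts outside the special class, Step 1 therefore gives

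$$\limsup_{B\to\infty}|\mathbb P_+(E)-\mathbb P_-(E)|\le6nq^{-3}.$$

Consequently, $\mathbb P_+(E^c)+\mathbb P_-(E)\ge9/10$ for large $q$ and $B$.

Rounding a spending vector up to the grid of Step 3 adds at most $I\varepsilon^2$ to $|s|$. On $\mathcal G_+\cap E^c$, facts (a) and (b) therefore give

$$T\ge\big(1-(I+1)\varepsilon^2\big)B,\qquad H\le\big(1-\varepsilon/3+I\varepsilon^2\big)B.$$

On $\mathcal G_-\cap E$, fact (c) and the choice $s_3=1+\varepsilon^2$ give

$$T\ge\big(1+\varepsilon/50-I\varepsilon^2\big)B,\qquad H\le\big(1+(I+1)\varepsilon^2\big)B.$$

In both cases, $T\ge(1+\varepsilon/100)H$. One of these two events has probability at least $1/3$ under its own sign. By averaging over the rates, some fixed $p$ satisfies $\mathbb P_p(T\ge(1+\varepsilon/100)H)\ge1/3$. Since $T\ge H$ always, Lemma 2 yields

$$\mathbb E_pT\ge(1-\gamma)\Big(1-\gamma+\frac\varepsilon{100}\Big(\frac13-\gamma\Big)\Big)C,\qquad V\le(1+\gamma)C.$$

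As $\gamma=o(\varepsilon)$, it follows that $\mathbb E_pT\ge(1+\varepsilon/400)V$ for large $q$. This is the lower bound, because $\varepsilon=\log\log q/(192\log q)$. □
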